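# Markov Limits of Metropolis Algorithms: Uniqueness of Bédard's Acceptance Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard showed that a narrow component of a random walk Metropolis algorithm on a smooth product target converges to a Metropolis-Hastings chain with an unusual acceptance rule. We ask which other rules can appear when the remaining components have an arbitrary joint density. For Gaussian proposals we prove that there are essentially none: if the limit is Markov of any finite order, its rule is Bédard's, multiplied by a constant $c\in[0,1]$. A Markov limit at one proposal scaling forces one at every scaling, and forces Bédard's speed measure for the slow components. The case $c=1$ occurs if and only if the Fourier transform of the square root of the joint density concentrates on a sphere. This gives a necessary and sufficient condition, free of smoothness and independence assumptions, for the conditional normal limit behind the acceptance rate 0.234. Uniqueness fails for non-Gaussian proposals, where Barker's rule can appear.

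## 1 Introduction

This paper classifies the Markov chains that arise as limits of a fixed group of components of a random walk Metropolis (RWM) algorithm. All components share one accept/reject decision. Those we do not observe therefore change the acceptance rule of those we do, even when the two groups are independent under the target.

Roberts, Gelman and Gilks [15] proved that for smooth *iid* targets each component has a Langevin limit, with asymptotically optimal acceptance rate (AOAR) 0.234. Bédard [5] found the condition under which this persists when the components have unequal scales. In [6] she treated the complementary case, where a few components are much narrower than the rest. These have a discrete-time limit with a new acceptance rule, and the AOAR changes. The same rule is the mean acceptance probability of the penalty method of Ceperley and Dewing [9]. It has since been studied in [2] as one member of a large class of rules that also contains Barker's.

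In these limit theorems the log acceptance ratio is a sum of small independent terms, and the central limit theorem determines the answer; see [10] for a recent general treatment. Sherlock [16] and Yang, Roberts and Rosenthal [18] allow dependence, under sufficient conditions on the derivatives of the log density. Discontinuous and rough targets are known to produce different acceptance curves ([13], [17]). One might therefore expect other choices of the unobserved components to produce many other limiting Markov chains.

We show that they do not. Up to a constant holding probability, Bédard's rule is the only one compatible with a Markov limit. The reason is a rigidity property of the Gaussian proposal: if the log acceptance ratio is asymptotically independent of the current state, then its finite part is normal. We assume nothing about the density of the unobserved components, so there is no sum to which a central limit theorem could be applied. We also obtain a necessary and sufficient condition for the normal limit, with a dimension-free error bound. For products it reduces to the condition of [5]. To our knowledge, only sufficient conditions were available for dependent targets.

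Sections 2 and 3 describe the target and the algorithm, and Section 4 states the main results. Section 5 treats product and log-concave densities, and Section 6 gives two extensions. The proofs are in Section 7 and rely on lemmas established in Sections 8 to 10. Section 11 is a discussion.

## 2 The Target Distribution

Fix $b\ge1$ and a continuous positive density $f$ on $\mathbf R^b$. For each $d$, let $\mu_d$ be any probability density on a space $\mathbf R^{n(d)}$. The target is
$$\pi_d(x,w)=f(x)\,\mu_d(w).\tag{1}$$
We call $x$ the *observed block* and $w$ the *background*. In [6], $x$ consists of the narrowest components and $\mu_d$ is a smooth product.

Put $\psi=\psi_d=\sqrt{\mu_d}$ and let $\hat\psi$ be its unitary Fourier transform. By Plancherel's theorem $|\hat\psi|^2$ is a probability density. Let $\xi_d$ have this density, and define
$$Q_d=4|\xi_d|^2.$$
The mean $\mathrm E[Q_d]=4\int|\nabla\psi|^2$ is the Fisher information of $\mu_d$, which may be infinite. The condition we shall need is that, for some $h\in[0,\infty)$,
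$$Q_d\to_p h.\tag{2}$$

## 3 Algorithm and Proposal Scaling

From $(x,w)$ the algorithm proposes $(x+\ell Z_0,\,w+\ell Z)$, where $Z_0$ and $Z$ are independent standard normal vectors, and applies the Metropolis rule for (1). Any nondegenerate proposal covariance for the background, including the usual factor $1/d$, can be absorbed into $\mu_d$ by a linear change of variables. The chain $(X^{(d)}(j),W^{(d)}(j))$, $j\ge0$, starts in stationarity. Convergence of $X^{(d)}$ means weak convergence of its finite-dimensional distributions.

For $W\sim\mu_d$ and $s>0$ let
$$R_s=\frac{\mu_d(W+\sqrt s\,Z)}{\mu_d(W)},$$
and let $\lambda_{d,s}(W)$ be the conditional law of $R_s$ given $W$. Laws on $[0,\infty)$ carry the weak topology. Since $\mathrm E[R_s]\le1$, the random laws $\lambda_{d,s}(W)$ form a tight sequence.

To a law $\lambda$ on $[0,\infty)$ we associate the rule
$$\alpha_\lambda(r)=\int (1\wedge r\omega)\,\lambda(d\omega),\qquad r>0.$$
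When the background is at $w$, a proposed move from $x$ to $y$ is accepted with probability $\alpha_\lambda(f(y)/f(x))$, where $\lambda=\lambda_{d,\ell^2}(w)$. Since $r\alpha_\lambda(1/r)=\int_0^r\lambda((\omega,\infty))\,d\omega$, the rule determines the law, and pointwise convergence of rules is equivalent to weak convergence of laws. In particular, weak convergence follows from convergence for
$$\operatorname{dist}(\lambda,\lambda')=\sup_{r>0}r^{-1/2}|\alpha_\lambda(r)-\alpha_{\lambda'}(r)|.$$

Bédard's rule is
$$g_h(r)=\Phi\Big(\frac{\log r-h/2}{\sqrt h}\Big)+r\,\Phi\Big(\frac{-\log r-h/2}{\sqrt h}\Big),\qquad g_0(r)=1\wedge r.$$
Let $\Lambda_{c,h}$ be the law of a variable that equals $0$ with probability $1-c$, and otherwise has an $N(-h/2,h)$ logarithm. Its rule is $c\,g_h$.

By *the chain with rule* $\alpha$ we mean the stationary chain with marginal $f$ that proposes $y\sim N(x,\ell^2I_b)$ and accepts with probability $\alpha(f(y)/f(x))$.

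We write $P_s\phi(w)=\mathrm E[\phi(w+\sqrt sZ)]$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(dw)$.

## 4 Limiting Acceptance Rules

Our first result lists all the Markov limits.

**Theorem 1.** *Suppose that for one value of $\ell$ the process $X^{(d)}$ converges to a process that is Markov of some finite order. Then there are $c\in[0,1]$ and $h\in[0,\infty)$ such that, for every $\ell>0$, $X^{(d)}$ converges to the chain with rule*
$$c\,g_{\ell^2h}.$$
*The finite-dimensional distributions converge in total variation. Every pair $(c,h)$ occurs.*

The Markov hypothesis matters. If $\mu_d$ is uniform on $[0,d]^d$, a single step of $X^{(d)}$ follows in the limit the rule $e^{-\ell\sqrt{2/\pi}}g_0$. This constant depends on $\ell$, so by Theorem 1 there is no scaling at which the limit has finite memory.

Theorem 1 is derived from the following statement about an arbitrary sequence of densities.

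**Theorem 2.** *Suppose that for one value of $s$, $\lambda_{d,s}(W)$ converges in probability to a nonrandom law. Then there are $c\in[0,1]$ and $h\in[0,\infty)$ such that*
$$\lambda_{d,s}(W)\to_p\Lambda_{c,sh}\quad\text{for every }s>0,\tag{3}$$
*and the law of $Q_d$ converges on $[0,\infty]$ to $c\delta_h+(1-c)\delta_\infty$.*

*If $c>0$, there are densities $\nu_d$ satisfying Condition (2) and sets $S_d$ such that $\int|\mu_d-c^{-1}\mathbf 1_{S_d}\nu_d|\to0$ and, for every $s>0$, $P_s\mathbf 1_{S_d}\to c$ in $\nu_d$-probability.*

A constant $c\in(0,1)$ thus has only one source: the density is perforated by holes much finer than the proposal. If the Fisher information is bounded, then $Q_d$ is tight and $c=1$. We now characterize the case $c=1$.

**Theorem 3.** *For $h\in[0,\infty)$ the following are equivalent.*

*(i) Condition (2) holds.*

*(ii) For some, or equivalently every, $\ell$, the process $X^{(d)}$ converges to the chain with rule $g_{\ell^2h}$.*

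*(iii) For some, or equivalently every, $s$, the conditional law of $\log R_s$ given $W$ converges in probability to $N(-sh/2,sh)$.*

*(iv) For some $s$, $\mathrm E[\sqrt{R_s}]\to e^{-sh/8}$ and $\mathrm E[\sqrt{R_{2s}}]\to e^{-sh/4}$.*

*Moreover, fix $d$ with $\mathrm E[Q_d^2]<\infty$, and put $I=\mathrm E[Q_d]$ and $\delta^2=\operatorname{Var}(Q_d)/I^2$. Then for all $s>0$,*
$$\mathrm E\big[\operatorname{dist}(\lambda_{d,s}(W),\Lambda_{1,sI})^2\big]\le3\,\delta^{2/3}.\tag{4}$$

Taking $r=1$ in (4) gives a statement about the RWM algorithm on $\mu_d$ alone. Its acceptance probability, as a function of the current state, is within $\sqrt3\,\delta^{1/3}$ of $2\Phi(-\ell\sqrt I/2)$ in $L^2(\mu_d)$, in every dimension and at every scaling. For a positive $C^2$ density with $\mathrm E[Q_d^2]<\infty$, Plancherel's theorem gives
$$\operatorname{Var}(Q_d)=\operatorname{Var}_{\mu_d}\big(2\Delta\log\mu_d+|\nabla\log\mu_d|^2\big).$$
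This single variance controls the normal approximation, with no separate assumption on the gradient, the Hessian or the third derivatives.

To obtain an AOAR we add a slow component $V$ to the target, independent of $(X,W)$. Its density $p$ is positive and $C^2$, with $(\log p)'$ Lipschitz and square integrable under $p$. Its proposed increment is $\epsilon_d\ell Z_1$, where $Z_1\sim N(0,1)$ and $\epsilon_d\to0$ at any rate.

**Theorem 4.** *Suppose that (3) holds with $c,h>0$. Then $V^{(d)}([t/\epsilon_d^2])$ converges weakly in the Skorokhod topology to the stationary solution of*
$$dV(t)=\upsilon(\ell)^{1/2}dB(t)+\tfrac12\upsilon(\ell)(\log p)'(V(t))\,dt.$$
*Here $\upsilon(\ell)=\ell^2a(\ell)$, and the limiting acceptance rate is*
$$a(\ell)=2c\,\mathrm E\left[\Phi\left(\frac{\log\{f(X+\ell Z_0)/f(X)\}-\ell^2h/2}{\sqrt{\ell^2h}}\right)\right],\qquad X\sim f.$$

Up to the factor $c$, this is the speed measure of Theorem 1 in [6], with $h$ in place of $E_R$. The optimal scaling computed there therefore holds for every background that gives a Markov limit with $c,h>0$. If the observed block is removed, the same proof gives $a(\ell)=2c\,\Phi(-\ell\sqrt h/2)$ and an AOAR of $0.234\,c$.

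## 5 Product and Log-Concave Cases

For a product density, $Q_d$ is a sum of independent terms, and Condition (2) is a weak law of large numbers.

**Corollary 5.** *Let $\mu_d(w)=\prod_{j\le d}\theta_j(d)\,f_0(\theta_j(d)w_j)$, where $f_0$ has finite Fisher information $I_0$. Then $X^{(d)}$ has a Markov limit with $c>0$ if and only if*
$$\max_j\theta_j(d)\to0\qquad\text{and}\qquad I_0\sum_j\theta_j^2(d)\to h<\infty.$$
*In that case $c=1$.*

When $h>0$ this is the condition of [5], applied to the background. It also clarifies Theorem 1 of [6] when there are $b\ge2$ narrowest components. Together they have a Markov limit. Any one of them has the others in its background, so its limit is not Markov of any order. The averaged rule (10) of [6] describes its one-step transitions only.

Next let $\mu_d=e^{-U}$, with $U\in C^2$ and $0<\nabla^2U\le L$. Writing $|\cdot|$ for the Hilbert-Schmidt norm, we have $\mathrm E[Q_d^2]=16\int|\nabla^2\psi|^2$, so
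$$\operatorname{Var}(Q_d)=\operatorname{Var}(|\nabla U|^2)-4\mathrm E[\nabla U^{\top}\nabla^2U\,\nabla U]+4\mathrm E|\nabla^2U|^2.$$
The Brascamp-Lieb inequality [8] states that $\operatorname{Var}(\phi)\le\mathrm E[\nabla\phi^\top(\nabla^2U)^{-1}\nabla\phi]$. With $\phi=|\nabla U|^2$, it shows that the first two terms have a nonpositive sum. Since $\mathrm E[\Delta U]=I$, we get $\delta^2\le4L/I$ in (4). For a normal target with precisions $\theta_j^2$, the ratio $L/I$ is $\max\theta_j^2/\sum\theta_j^2$, the quantity that separates [5] from [6].

## 6 Extensions and Non-Gaussian Proposals

In some models the law of the acceptance ratio depends on the state, but only through slowly moving quantities. No new laws appear in this way.

**Corollary 6.** *Fix $s$, and let $W'$ be obtained from $W$ by one RWM step for $\mu_d$ with proposal variance $s$. Suppose that the bounded Lipschitz distance between $\lambda_{d,s}(W)$ and $\lambda_{d,s}(W')$ tends to $0$ in probability. Then every subsequential limit in distribution of $\lambda_{d,s}(W)$ is almost surely of the form $\Lambda_{c,h}$, with $c$ and $h$ possibly random.*

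The Gaussian form of the proposal, on the other hand, is essential.

**Proposition 7.** *Let $\mu_d$ be the standard normal density on $\mathbf R^d$. Replace the background increment by $\sqrt{\Gamma/d}\,Z$, where*
$$\Gamma=\sum_{k\ge1}\frac{2e_k}{k(k+1)}$$
*is drawn afresh at each step and the $e_k$ are independent standard exponential variables. Then $X^{(d)}$ converges to the chain with Barker's rule $r/(1+r)$.*

The law of $\Gamma$ is one of the mixing laws used in [4] to represent $z$-distributions.

## 7 Proofs of the Theorems

We use Lemmas 8 to 12, whose proofs do not depend on this section. The main work is the proof of Theorem 2.

### 7.1 Preliminary Formulas

By Plancherel's theorem,
$$A_d(s):=\langle\psi,P_s\psi\rangle=\mathrm E[\sqrt{R_s}]=\mathrm E[e^{-sQ_d/8}].\tag{5}$$
Let $C(dt)=dt/\{\pi(1+t^2)\}$. The characteristic function of this law gives
$$1\wedge\omega=\int\omega^{(1+it)/2}\,C(dt),\tag{6}$$
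where the power is $0$ at $\omega=0$.

Put $\Psi_t=\psi^{1+it}$ and $m(t)=h(1+t^2)/8$. The integral of $\omega^{(1+it)/2}$ is $P_s\Psi_t(w)/\Psi_t(w)$ under $\lambda_{d,s}(w)$, and $ce^{-sm(t)}$ under $\Lambda_{c,sh}$. Hence
$$\operatorname{dist}(\lambda_{d,s}(w),\Lambda_{c,sh})\le\int\frac{|P_s\Psi_t(w)-ce^{-sm(t)}\Psi_t(w)|}{\psi(w)}\,C(dt).\tag{7}$$

For a function $G(W,z)$ and $0<\rho<1$, let
$$T_\rho G(W,z)=\mathrm E\big[G(W,\rho z+\sqrt{1-\rho^2}\,Z')\mid W\big],$$
with $Z'$ an independent standard normal vector. We shall repeatedly use the fact that
$$G(W,z)=\phi(W+\sqrt{s+s'}\,z),\quad\rho^2=\frac s{s+s'}\quad\Longrightarrow\quad T_\rho G(W,z)=P_{s'}\phi(W+\sqrt s\,z).\tag{8}$$

### 7.2 Proof of Theorem 2

After rescaling $w$, assume that $\lambda_{d,1}(W)\to_p\lambda$. Write $R=R_1$, $Y=W+Z$, and
$$c=\lambda((0,\infty)),\qquad M=\int\sqrt\omega\,\lambda(d\omega),\qquad u=P_1\psi.$$
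Since $\mathrm E[R]\le1$, truncation shows that $u(W)/\psi(W)=\mathrm E[\sqrt R\mid W]\to M$ in $L^1$. In particular $A_d(1)\to M$.

If $c=0$, then (5) gives $Q_d\to_p\infty$, so $R_s\to_p0$ for every $s$ and we are done. Suppose from now on that $c>0$, so that $M>0$.

Choose $\zeta_d\to0$ slowly enough that
$$S=S_d=\{\psi>0,\ |u/\psi-M|\le\zeta_d\}$$
satisfies $\mu_d(S)\to1$. Then
$$\|\mathbf 1_Su-M\psi\|\to0.\tag{9}$$
Put $\beta=\mathbf 1_S-c$. The plan is to show that $S$ has local density $c$, and then that $u$ is an approximate eigenfunction of $P_1$.

Choose $\eta_d\to0$ slowly enough that the events $E_d=\{R>\eta_d\}$ satisfy $\mathrm P(E_d\mid W)\to_pc$. Then $\lim_{\eta\downarrow0}\limsup_d\mathrm P(\eta_d<R\le\eta)=0$. For every set $N$, symmetry of the proposal gives $\mathrm E[R;Y\in N]\le\mu_d(N)$, and thus $\mathrm P(R>\eta,Y\in N)\le\mu_d(N)/\eta$. It follows that
$$\mu_d(N_d)\to0\quad\Longrightarrow\quad\mathrm P(E_d,\,Y\in N_d)\to0.\tag{10}$$

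*Step 1: $P_1\beta(W)\to_p0$.* By (10), $\mathrm P(E_d,Y\notin S)\to0$. It therefore suffices to show that $E_d'=E_d^c\cap\{Y\in S\}$ has vanishing probability.

Let $F=u(Y)/\psi(W)$. By (8), $F=T_\rho G(W,Z)$ with $\rho^2=1/2$ and $G=\psi(W+\sqrt2z)/\psi(W)$, and $\mathrm E[G(W,Z)^2]\le1$. On $E'_d$ we have $F\le(M+\zeta_d)\sqrt{\eta_d}\to0$. Lemma 11 then gives
$$\mathrm E\big[\mathrm P(E'_d\mid W)\,\mathrm E[1\wedge F\mid W]\big]\to0.$$
On the other hand, $F\ge(M/2)\sqrt R$ on $\{Y\in S\}$ for large $d$, and $\mathrm E[\sqrt R;Y\notin S]\le\mu_d(S^c)^{1/2}\to0$. Hence
$$\mathrm E[1\wedge F\mid W]\ge\int\big(1\wedge\tfrac M2\sqrt\omega\big)\lambda(d\omega)-o_p(1).$$
The integral is positive, so $\mathrm P(E_d')\to0$.

*Step 2: $u$ is an approximate eigenfunction.* By Step 1 and (10), $\mathbf 1_{E_d}P_1\beta(Y)\to_p0$. Apply Lemma 11 to $G=\beta(W+\sqrt2z)$, again with $\rho^2=1/2$. Since $\mathrm P(E_d\mid W)\to_pc>0$, we obtain
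$$P_1\beta(Y)\to_p0.\tag{11}$$

We can now apply Lemma 12(b) to this $G$, with $K=\psi(W+\sqrt3z)/\psi(W)$ and $\sigma^2=2/3$. Here $T_\sigma K=u(W+\sqrt2z)/\psi(W)$, and the conclusion reads
$$\mathrm E\left[\frac{|P_1(\beta u)(Y)|}{\psi(W)}\right]=\langle u,|P_1(\beta u)|\rangle\to0.$$
By (9), $\beta u=M\psi-cu+o(1)$ in $L^2$. Therefore
$$\langle u,\,|Mu-cP_1u|\rangle\to0.$$
In particular, the inner products of $Mu-cP_1u$ with $\mathbf 1_Su$ and with $u$ both tend to $0$. Using (9) again,
$$MA_d(1)-cA_d(2)\to0,\qquad MA_d(2)-cA_d(3)\to0.$$
With $\kappa=M/c$, this says that $A_d(2)\to\kappa M$ and $A_d(3)\to\kappa^2M$. By (5),
$$\mathrm E\big[e^{-Q_d/8}(e^{-Q_d/8}-\kappa)^2\big]\to0.\tag{12}$$

Let $\tilde\psi=u/\|u\|$ and $\nu_d=\tilde\psi^2$. The variable $\tilde Q_d$ attached to $\nu_d$ has the law of $Q_d$ reweighted by $e^{-Q_d/4}/A_d(2)$. So (12) gives $e^{-\tilde Q_d/8}\to_p\kappa$. Thus $\kappa=e^{-h/8}$ for some $h\in[0,\infty)$, and $\nu_d$ satisfies Condition (2). As $\|u\|^2\to M^2/c$, (9) becomes
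$$\|\psi-c^{-1/2}\mathbf 1_S\tilde\psi\|\to0.\tag{13}$$
This implies the $L^1$ approximation stated in the theorem.

*Step 3: $S$ has density $c$ at every scale.* Put $\tilde\Psi_t=\tilde\psi^{1+it}$. By Lemma 10,
$$\|P_s\tilde\Psi_t-e^{-sm(t)}\tilde\Psi_t\|\to0\quad\text{for all }s>0,\ t\in\mathbf R.\tag{14}$$
Let $\tilde W\sim\nu_d$ and $\tilde R=\nu_d(\tilde W+\sqrt sZ)/\nu_d(\tilde W)$. By (14) and (7), $\tilde R$ converges in law to $\Lambda_{1,sh}$. Since $\nu_d>0$ everywhere, $\tilde R$ has mean $1$, as does its limit, so it is uniformly integrable. The limit also has no atom at $0$. The identity
$$\nu_d(N)=\mathrm E[\tilde R;\ \tilde W+\sqrt sZ\in N]$$
now shows that, for each $s>0$,
$$\nu_d(N_d)\to0\quad\Longleftrightarrow\quad\mathrm P(\tilde W+\sqrt sZ\in N_d)\to0.\tag{15}$$

The density of $Y$ is $P_1\mu_d\ge u^2$, so (11) gives $P_1\beta(\tilde W)\to_p0$. By (15), $P_1\beta(\tilde W+\sqrt sZ)\to_p0$. Apply Lemma 12(a) to $G=\beta(\tilde W+\sqrt{1+s}\,z)$, with $\rho^2=s/(1+s)$ and $\sigma^2=1/(1+s)$. This gives $P_s\beta(\tilde W+Z)\to_p0$, and (15) then yields
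$$P_s\beta(\tilde W+\sqrt{s'}Z)\to_p0\quad\text{for all }s>0,\ s'\ge0.\tag{16}$$

*Step 4: identification of the limit.* Fix $s$ and $t$. Let
$$G=\beta(\tilde W+\sqrt s\,z),\qquad K=\tilde\Psi_t(\tilde W+\sqrt{1+s}\,z)/\tilde\psi(\tilde W),\qquad\rho^2=s/(1+s).$$
Then $\mathrm E|K|^2=1$, and $\mathrm E|T_\rho G|^2\to0$ by (8) and (16). Since $T_\rho$ is self-adjoint for the Gaussian measure,
$$\langle\tilde\psi,|P_s(\beta P_1\tilde\Psi_t)|\rangle=\mathrm E\big|\mathrm E[G\,T_\rho K\mid\tilde W]\big|=\mathrm E\big|\mathrm E[K\,T_\rho G\mid\tilde W]\big|\to0.$$
By (14) we may replace $P_1\tilde\Psi_t$ by $e^{-m(t)}\tilde\Psi_t$. Hence $\langle\tilde\psi,|P_s(\beta\tilde\Psi_t)|\rangle\to0$.

The map $\omega\mapsto\omega^{1+it}$ is Lipschitz on $[0,\infty)$, so (13) gives $\Psi_t=c^{-(1+it)/2}\mathbf 1_S\tilde\Psi_t+o(1)$ in $L^2$. Consequently
$$\begin{aligned}\langle\psi,|P_s\Psi_t-ce^{-sm(t)}\Psi_t|\rangle&=c^{-1}\langle\mathbf 1_S\tilde\psi,|P_s(\mathbf 1_S\tilde\Psi_t)-ce^{-sm(t)}\tilde\Psi_t|\rangle+o(1)\\&\le c^{-1}\langle\tilde\psi,|P_s(\beta\tilde\Psi_t)|\rangle+\|P_s\tilde\Psi_t-e^{-sm(t)}\tilde\Psi_t\|+o(1),\end{aligned}$$
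which tends to $0$. The left side is at most $2$, so (7) and bounded convergence prove (3).

Finally, $\mathrm E[R_s]\le1$ and (3) give $A_d(s)\to ce^{-sh/8}$ for all $s>0$. By (5) this identifies the limit law of $Q_d$. □

### 7.3 Proof of Theorems 1 and 3

The convergence statements of Theorem 1 follow from Lemma 8 and Theorem 2.

In Theorem 3, (i) implies (iii) for every $s$, by Lemma 10 and (7). Statement (iii) for one $s$ implies (i), by Theorem 2. Lemma 8 shows that (ii) and (iii) are equivalent when $s=\ell^2$. By (5), statement (iv) says that $e^{-sQ_d/8}\to e^{-sh/8}$ in $L^2$, which is equivalent to (i).

For (4), use (7) with $c=1$ and $h=I$. By Jensen's inequality, the left side of (4) is at most
$$\int\|P_s\Psi_t-e^{-sI(1+t^2)/8}\Psi_t\|^2\,C(dt).$$
This never exceeds $1$, so we may assume $\delta^{2/3}<1/3$. Since $\int t^2(1+t^2)^{-1}C(dt)=1/2$, Lemma 9 bounds the integral by $\delta^2+2.88\,\delta^{2/3}\le3\,\delta^{2/3}$.

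It remains to realize each pair $(c,h)$ in Theorem 1. For $h>0$, the law $N(0,(d/h)I_d)$ has $Q_d=h\chi^2_d/d$ and gives $(1,h)$. For $c>0$, consider the uniform law on the set of $w\in[0,d]$ such that the fractional part of $dw$ is less than $c$. Its ratio $R_s$ is Bernoulli with conditional mean tending to $c$ in probability, so it gives $(c,0)$. The product of these two laws gives $(c,h)$. The law $N(0,I_d)$ gives $c=0$. □

### 7.4 Proof of Theorem 4

Write $\epsilon=\epsilon_d$ and $R^*=R_{\ell^2}f(X+\ell Z_0)/f(X)$. Since $h>0$, the limiting conditional law of $R^*$ given $(X,W)$ has no atom at $1$. By (3) there are therefore bounded functions $a_1,a_2$ such that, in $L^1$,
$$\mathrm E[1\wedge R^*\mid X,W]-a_1(X)\to0,\qquad\mathrm E[R^*;R^*<1\mid X,W]-a_2(X)\to0.$$
Exchanging the current and proposed states gives $\mathrm E[R^*;R^*<1]=\mathrm P(R^*>1)$, and the right side tends to $a(\ell)/2$. Hence $\mathrm E[a_1(X)]=2\mathrm E[a_2(X)]=a(\ell)$.

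Let $\varepsilon=\log\{p(V+\epsilon\ell Z_1)/p(V)\}$. As $\varepsilon\to_p0$, the acceptance rate tends to $a(\ell)$. For $\phi\in C_c^\infty$, the generator of the accelerated chain is
$$\mathcal G_d\phi=\epsilon^{-2}\mathrm E\big[\{\phi(V+\epsilon\ell Z_1)-\phi(V)\}(1\wedge R^*e^{\varepsilon})\mid X,W,V\big].$$
We have
$$|1\wedge R^*e^\varepsilon-1\wedge R^*-\varepsilon R^*\mathbf 1_{R^*<1}|\le\varepsilon^2+|\varepsilon|\mathbf 1_{|\log R^*|\le|\varepsilon|},$$
and the last indicator tends to $0$ in probability. When the increment of $\phi$ is nonzero, $|\varepsilon|$ is at most a constant times $\epsilon(|Z_1|+Z_1^2)$. Since $Z_1$ is independent of $(X,W,V,R^*)$, Taylor expansion gives, in $L^1$,
$$\mathcal G_d\phi=\ell^2\big\{\tfrac12a_1(X)\phi''(V)+a_2(X)\phi'(V)(\log p)'(V)\big\}+o(1).\tag{17}$$

Consider a block of $N$ steps, with $N$ fixed. Over the block, $V$ moves by $o_p(1)$. Also, $(X,W)$ can be coupled with the algorithm without $V$ so that the two agree with probability tending to $1$. By Lemma 8, the path of $X$ converges in total variation to that of the chain with rule $cg_{\ell^2h}$. This chain is irreducible because $c>0$. The ergodic theorem shows that the block averages of $a_1$ and $a_2$ tend to their means in $L^1$, as $d\to\infty$ and then $N\to\infty$.

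By stationarity, (17) and summation over blocks,
$$\epsilon^2\sum_{j<t/\epsilon^2}\big\{\mathcal G_d\phi(X(j),W(j),V(j))-\mathcal G\phi(V(j))\big\}\to0\quad\text{in }L^1,$$
where $\mathcal G$ generates the stated diffusion.

The increments of $V$ are bounded by $\epsilon\ell|Z_1|$. Their conditional means are at most a constant times $\epsilon^2(1+|(\log p)'(V)|)$ in absolute value. Burkholder's fourth moment inequality for the martingale part, and the Cauchy-Schwarz inequality for the compensator, give tightness with continuous limits. Each limit solves the martingale problem for $\mathcal G$ with initial density $p$. The solution is unique because the drift is Lipschitz. □

### 7.5 Proof of Corollaries 5 and 6 and of Proposition 7

*Corollary 5.* We have $Q_d=\sum_j\theta_j^2Q^{(j)}$, where the $Q^{(j)}$ are *iid*, atomless, and have mean $I_0>0$. If $\max_j\theta_j\ge\theta>0$ along a subsequence, then along it
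$$\sup_x\mathrm P(|Q_d-x|\le\eta)\le\sup_x\mathrm P(|Q^{(1)}-x|\le\eta/\theta^2).$$
The right side vanishes as $\eta\to0$. A limit law of $Q_d$ then has no finite atom, and Theorem 2 excludes $c>0$.

If $\max_j\theta_j\to0$, the weak law of large numbers gives $Q_d\to_pI_0\Sigma$ along any subsequence on which $\sum_j\theta_j^2\to\Sigma\in[0,\infty]$. Theorems 2 and 3 finish the proof. □

*Corollary 6.* Let $\lambda_0$ lie in the support of the limiting distribution. Take a small bounded Lipschitz ball around $\lambda_0$ whose boundary has limiting mass $0$, and let $N_d$ be the set of $w$ for which $\lambda_{d,s}(w)$ lies in the ball. Then $\mu_d(N_d)$ has a positive limit, and the hypothesis gives
$$\mathrm E[1\wedge R_s;\ W\in N_d,\ W+\sqrt sZ\notin N_d]=\mathrm P(W\in N_d,\,W'\notin N_d)\to0.$$
The acceptance ratio for the conditioned density $\mu_d(\cdot\mid N_d)$ is $R_s\mathbf 1_{N_d}(W+\sqrt sZ)$. By the last display it differs from $R_s$ by $o_p(1)$. Now let the radius tend to $0$ slowly with $d$. The conditioned densities satisfy the hypothesis of Theorem 2 with limit $\lambda_0$, so $\lambda_0$ has the stated form. □

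*Proposition 7.* The log acceptance ratio of the background is $-\sqrt{\Gamma/d}\,W\cdot Z-\Gamma|Z|^2/(2d)$. Its conditional law given $W$ tends in probability to the mixture $N(-\Gamma/2,\Gamma)$. Wallis' product and the product formula for $\cosh$ give
$$\mathrm E\big[e^{-\Gamma(1+t^2)/8}\big]=\prod_{k\ge1}\frac{4k(k+1)}{(2k+1)^2+t^2}=\frac{\pi(1+t^2)}{4\cosh(\pi t/2)}.$$
By (6) the associated rule is
$$\int\frac{r^{(1+it)/2}}{4\cosh(\pi t/2)}\,dt=\frac{\sqrt r}{2\cosh(\frac12\log r)}=\frac r{1+r}.$$
The sufficiency part of Lemma 8 uses only the symmetry of the background proposal, and so applies. □

## 8 The Markov Property

The following lemma turns finite memory of the observed block into a property of the background.

**Lemma 8.** *Fix $\ell$. The process $X^{(d)}$ has a limit that is Markov of finite order if and only if $\lambda_{d,\ell^2}(W)$ converges in probability to a nonrandom law $\lambda$. The limit is then the chain with rule $\alpha_\lambda$, which determines $\lambda$, and the finite-dimensional distributions converge in total variation.*

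*Proof.* Let $q(x,\cdot)$ be the $N(x,\ell^2I_b)$ density and write $\lambda_d=\lambda_{d,\ell^2}$.

Suppose first that $\lambda_d(W)\to_p\lambda$. Condition on the whole past, with current state $(x,w)$. The law of the next value of $X^{(d)}$ differs from the limiting kernel, in total variation, by at most
$$\int|\alpha_{\lambda_d(w)}-\alpha_\lambda|\big(f(y)/f(x)\big)\,q(x,y)\,dy.$$
By stationarity the mean of this bound is the same at every step, and it tends to $0$. Summing over finitely many steps proves sufficiency.

Conversely, suppose that the limit $X$ is Markov of order $k\ge1$. Pass to a subsequence along which $\lambda_d(W)$ converges in distribution to a random law $\lambda$. For bounded $\phi$ define
$$J_\lambda\phi(x)=\int\phi(y)\,\alpha_\lambda\big(f(y)/f(x)\big)\,q(x,y)\,dy,\qquad r_\lambda(x)=1-J_\lambda1(x).$$
Both are continuous in $\lambda$. Also $r_\lambda(x)>0$, because $\inf f=0$ and $\alpha_\lambda(0+)=0$.

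The laws of $(X^{(d)}(0),\dots,X^{(d)}(k+1))$ are all bounded above by the finite measure
$$f(x_0)\,dx_0\prod_{j=1}^{k+1}\{\delta_{x_{j-1}}(dx_j)+q(x_{j-1},x_j)\,dx_j\}.$$
Their weak convergence therefore extends to bounded measurable test functions. Put
$$\Omega_0=\{X(1)=\dots=X(k)\},\quad U=\phi(X(0))\mathbf 1_{X(0)\ne X(1)},\quad U'=\phi(X(k+1))\mathbf 1_{X(k+1)\ne X(k)}.$$
At finite $d$, the event $\Omega_0$ almost surely means $k-1$ consecutive rejections, during which the background stays fixed. Reversibility of the full chain and passage to the limit give, for bounded $\chi$ and $i,j\in\{0,1\}$,
$$\mathrm E[\chi(X(1))\,U^iU'^j;\Omega_0]=\int\chi(x)f(x)\,\mathrm E\big[r_\lambda(x)^{k-1}(J_\lambda\phi(x))^{i+j}\big]dx.$$

The variables $U$ and $U'$ are conditionally independent given $X(1),\dots,X(k)$. So, for almost every $x$, the variance of $J_\lambda\phi(x)$ vanishes under the law of $\lambda$ reweighted by $r_\lambda(x)^{k-1}$. The weight is positive, and hence $J_\lambda\phi(x)$ is nonrandom.

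Using a countable measure-determining family of functions $\phi$, and continuity in $y$, we find that $\alpha_\lambda$ is nonrandom on $(0,\sup f/f(x))$ for almost every $x$. Since $f(x)$ can be taken arbitrarily small, $\lambda$ is nonrandom. For the same reason, the law of $(X(0),X(1))$ determines $\alpha_\lambda$ on $(0,\infty)$. Thus $\lambda$ does not depend on the subsequence. □

## 9 Approximate Eigenfunctions

Condition (2) says that $\psi$ is an approximate eigenfunction of the heat semigroup. We show that, because $\psi$ is nonnegative, every complex power $\Psi_t=\psi^{1+it}$ is then one as well.

**Lemma 9.** *Let $I$ and $\delta$ be as in Theorem 3, with $\delta^{2/3}<1/3$. For all $s>0$ and $t\in\mathbf R$,*
$$\|P_s\Psi_t-e^{-sI(1+t^2)/8}\Psi_t\|^2\le\delta^2+5.76\,\delta^{2/3}\frac{t^2}{1+t^2}.$$

*Proof.* Both sides are continuous in $\psi$ for the Sobolev norm of order two. By truncation and smoothing, we may therefore assume that $\psi$ is a Gaussian convolution of a nonnegative compactly supported function. Then $\psi$ has Gaussian decay and the derivatives of $v=\log\psi$ grow at most linearly, which justifies the integrations by parts below. After a dilation we may also assume $I=4$.

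All expectations are under $\psi^2$. Put
$$D=\Delta\psi/\psi,\qquad N=|\nabla v|^2,\qquad H=\nabla^2v.$$
By Plancherel's theorem,
$$\mathrm E[N]=-\mathrm E[D]=1,\qquad\operatorname{Var}(D)=\delta^2,\qquad\mathrm E|\nabla^2\psi/\psi|^2=1+\delta^2.$$
We must bound $\operatorname{Var}(N)$ in terms of $\delta$ alone.

The operator $\mathcal L=\Delta+2\nabla v\cdot\nabla$ is symmetric for $\psi^2$, and $\mathcal Lv=D+N$ has mean $0$. Let $y=(\mathrm E[(\mathcal Lv)^2])^{1/2}$. The integrated Bochner formula [3] and one integration by parts give, respectively,
$$y^2=\mathrm E|H|^2-2\mathrm E[\nabla v^\top H\nabla v],\qquad\mathrm E[N\mathcal Lv]=-2\mathrm E[\nabla v^\top H\nabla v].\tag{18}$$
Subtracting the second identity from the first,
$$\mathrm E|H|^2=\mathrm E[D\,\mathcal Lv]\le\delta y.\tag{19}$$
(The equality in (19) is familiar from the quantum drift-diffusion equation; see [11].)

Since $\nabla v\nabla v^\top=\nabla^2\psi/\psi-H$, the first identity in (18) yields
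$$y^2=3\mathrm E|H|^2-2\mathrm E[\operatorname{tr}(H\nabla^2\psi/\psi)]\le3\delta y+2\sqrt{\delta y(1+\delta^2)}.$$
Write $y=\tau\delta^{1/3}$. As $\delta^{2/3}<1/3$, we get $\tau^2\le\tau+2.04\sqrt\tau$, which forces $\tau<2.4$. By (19),
$$\operatorname{Var}(N)=y^2+\delta^2-2\mathrm E|H|^2\le\delta^2+5.76\,\delta^{2/3}.\tag{20}$$

Direct differentiation gives
$$(\Delta+1+t^2)\Psi_t=(1+it)\Psi_t\,\{(D+1)+it(N-1)\}.$$
By convexity, $|e^{-mx}-e^{-m}|\le|x-1|$ for $m,x\ge0$. Apply this in Fourier space, with $m=s(1+t^2)/2$ and $x=|\xi|^2/(1+t^2)$, to obtain
$$\|P_s\Psi_t-e^{-m}\Psi_t\|^2\le\frac{\|(\Delta+1+t^2)\Psi_t\|^2}{(1+t^2)^2}=\frac{\delta^2+t^2\operatorname{Var}(N)}{1+t^2}.$$
The result follows from (20). □

Smoothing removes the moment assumption.

**Lemma 10.** *Under Condition (2), $\|P_s\Psi_t-e^{-sh(1+t^2)/8}\Psi_t\|\to0$ for all $s>0$ and $t\in\mathbf R$.*

*Proof.* By Condition (2), the positive function $P_1\psi/\|P_1\psi\|$ differs from $\psi$ by $o(1)$ in $L^2$. Since $\omega\mapsto\omega^{1+it}$ is Lipschitz, we may substitute it for $\psi$. This reweights the law of $Q_d$ in proportion to $e^{-Q_d/4}$, after which $I=\mathrm E[Q_d]\to h$ and $\mathrm E[Q_d^2]\to h^2$.

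If $h>0$, then $\delta\to0$ and Lemma 9 applies. If $h=0$, then
$$\|P_s\Psi_t-\Psi_t\|^2\le\tfrac s2\|\nabla\Psi_t\|^2=s(1+t^2)I/8\to0.\qquad\square$$

## 10 Unique Continuation

In this section $W=W_d$ is any random element independent of the standard normal vector $Z$, whose dimension may vary with $d$. Functions of $(W,z)$ are evaluated at $z=Z$ unless stated otherwise. Recall that $T_\rho$ multiplies the Hermite component of degree $k$ by $\rho^k$.

The zero set of a fixed analytic function obeys a zero-one law; see for instance [1]. We need an approximate version that is uniform in the dimension. We obtain it by restricting to a random circle, the device used in the Maurey-Pisier proof of Gaussian concentration [14].

**Lemma 11.** *Fix $0<\rho<1$. Let $G_d$ be real with $\sup_d\mathrm E[G_d^2]<\infty$, and let $F_d=T_\rho G_d$. If $E_d$ are events determined by $(W,Z)$ and $F_d\mathbf 1_{E_d}\to_p0$, then*
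$$\mathrm E\big[\mathrm P(E_d\mid W)\,(1\wedge|F_d|)\big]\to0.$$

*Proof.* With $Z'$ an independent copy of $Z$, let
$$\eta_d(\theta)=F_d(W,Z\cos\theta+Z'\sin\theta).$$
This is a continuous stationary process on the circle, and
$$\mathrm E[\eta_d(0)\eta_d(\theta)]=\sum_k\rho^{2k}w_k\cos^k\theta,$$
where $w_k$ is the second moment of the degree $k$ component of $G_d$. The $j$-th Fourier coefficient of this function of $\theta$ is $\mathrm E|\hat\eta_d(j)|^2$.

Choose $\gamma>0$ with $\cosh\gamma=\rho^{-2}$. The Fourier coefficients of $\cos^k\theta$ are nonnegative, so
$$\mathrm E\sum_{j\in\mathbf Z}|\hat\eta_d(j)|^2\cosh(j\gamma)=\sum_k\rho^{2k}w_k\cosh^k\gamma=\mathrm E[G_d^2].$$
For each $L$, the set $\{\eta:\sum_j|\hat\eta(j)|^2\cosh(j\gamma)\le L\}$ is compact in the uniform norm and consists of real analytic functions. Hence every subsequence has a further subsequence along which $(\eta_d,\mathbf 1_{E_d})$ converges in law to a pair $(\eta,J)$, with $\eta$ stationary and almost surely analytic.

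An analytic function on the circle either vanishes identically or has finitely many zeros. By stationarity,
$$\mathrm P(\eta(0)=0)=\frac1{2\pi}\mathrm E\big[\operatorname{Leb}\{\theta:\eta(\theta)=0\}\big]=\mathrm P(\eta\equiv0).$$
So $\eta(0)=0$ implies $\eta\equiv0$, almost surely. The hypothesis gives $J\eta(0)=0$, and therefore $J\eta(\pi/2)=0$. It follows that
$$\mathrm E\big[\mathbf 1_{E_d}\,(1\wedge|F_d(W,Z')|)\big]\to0.$$
Conditioning on $W$ shows that this is the required expectation. □

The last lemma is a Gaussian form of the orthogonality between noise sensitive and noise stable functions [7].

**Lemma 12.** *Fix $\rho,\sigma\in(0,1)$. Suppose that $G_d$ is real, $|G_d|\le1$ and $T_\rho G_d\to_p0$. Then*

*(a) $\mathrm E|T_\sigma G_d|^2\to0$;*

*(b) $\mathrm E|T_\rho(G_d\,T_\sigma K_d)|\to0$ for all real $K_d$ with $\mathrm E[K_d^2]\le1$.*

*Proof.* Condition on $W$. Write $\|\cdot\|_p$ for Gaussian norms and $\Pi_N$ for the projection onto polynomials of degree at most $N$. Then $\|\Pi_NG_d\|_2\le\rho^{-N}\|T_\rho G_d\|_2$, so $\mathrm E\|\Pi_NG_d\|_2^2\to0$ for every $N$. Part (a) follows from $\|T_\sigma G_d\|_2^2\le\|\Pi_NG_d\|_2^2+\sigma^{2N}$.

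For (b), let $\chi$ be the sign of $T_\rho(G_dT_\sigma K_d)$. By self-adjointness,
$$\|T_\rho(G_dT_\sigma K_d)\|_1=\mathrm E[G_d\,(T_\sigma K_d)(T_\rho\chi)\mid W].$$
Replacing the last two factors by their images under $\Pi_N$ changes this by at most $(\sigma^N+\rho^N)\|K_d\|_2$. Hypercontractivity [12] gives $\|P\|_4\le3^{N/2}\|P\|_2$ for every polynomial $P$ of degree at most $N$. The product of the two projections thus has degree at most $2N$ and $L^2$ norm at most $3^N\|K_d\|_2$. Hence
$$\|T_\rho(G_dT_\sigma K_d)\|_1\le\|K_d\|_2\big(\sigma^N+\rho^N+3^N\|\Pi_{2N}G_d\|_2\big).$$
Take expectations, apply the Cauchy-Schwarz inequality, and let $d\to\infty$ and then $N\to\infty$. □

## 11 Discussion

The acceptance rule of [6] was computed for a particular family of product targets. We have shown that, up to a constant factor, it is forced by the Gaussian proposal and the Markov property alone. Any other limit of the observed block has infinite memory. The condition of [5] on the scaling terms is the product case of Condition (2), which is necessary and sufficient for arbitrary densities.

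Theorem 3(iv) expresses this condition through quantities that a run of the algorithm can estimate. By (5),
$$\mathrm E[\sqrt{R_{2s}}]-\big(\mathrm E[\sqrt{R_s}]\big)^2=\operatorname{Var}(e^{-sQ_d/8})\ge0.$$
If $\mathrm E[\sqrt{R_s}]$ has a positive limit, the conditional normal limit holds exactly when this difference vanishes. Checking it requires density evaluations at two proposal variances, and no derivatives.

Our results assume stationarity. In the process limits, the observed and slow components are also independent of the background under the target. We have not classified the Markov limits without this independence, and Theorem 4 does not contain the diffusion limits of [18] for dependent coordinates. We do not know whether the exponent $2/3$ in (4) is optimal.
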